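# Gaussian Approximation at Every Depth for ReLU Networks Initialized on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal propagation at initialization is usually analyzed by treating pre-activations as Gaussian. For random semi-orthogonal weights that preserve the all-ones direction, Lee, Kim and Choi justified this for one linear layer with a fixed number of outputs. This paper extends their central limit theorem to ReLU networks of width $n$, with $m=o(n)$ outputs and no restriction on the depth $L$. For $m\ge2$ neurons of a deep hidden layer, the total variation distance to the mean-field Gaussian law is shown to be of exact order $\min\{1,m\log L/n\}$. The activation variance decays like $1/\log L$ and saturates at order $1/n$. The correlations between different inputs have a nondegenerate limit, however the width and depth tend to infinity.

**Keywords:** Weight initialization; Semi-orthogonal matrix; Central limit theorem; Total variation; ReLU activation function

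## 1. Introduction

Whether a deep network can be trained depends on how its initial weights transmit signals. Initialization schemes are commonly designed by replacing each pre-activation with a Gaussian variable and following its mean and variance through the layers. This is accurate for wide networks of fixed depth, but its errors can accumulate as layers are added.

Lee, Kim and Choi [1] proposed sampling each weight matrix among the semi-orthogonal matrices best aligned with the all-ones vector. Their statistical analysis rests on a central limit theorem [1, Theorem 4]. If $x\in\mathbb R^n$ has independent coordinates with mean $\mu$, variance $\sigma^2$ and bounded third moments, and $W$ is such an $m\times n$ matrix with $m$ fixed, then
$$\sigma^{-1}\big(Wx-\mu\sqrt{n/m}\,\mathbf 1_m\big)\xrightarrow{d}\mathcal N(0,I_m).$$
This theorem cannot be iterated, because hidden layers have growing width and dependent coordinates. Its extension to deep networks [1, Proposition 4] is an approximate statement without an error bound.

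This paper proves the Gaussian approximation at every depth, for constant hidden width. The mechanism is that deeper layers clip fewer neurons, so the noise generated by all layers together stays small. The contributions are as follows.

1. The central limit theorem holds uniformly over all depths, for $m=o(n)$ outputs (Theorem 2). Already for one layer, this range cannot be enlarged in general (Theorem 1).
2. For $m\ge2$ pre-activations following $L\ge L_0$ ReLU layers, the total variation distance to the mean-field Gaussian law is of exact order $\min\{1,m\log L/n\}$ (Theorem 3).
3. The activation variance is of order $1/\min\{\log L,n\}$ (Section 5.3).
4. The limit theorem extends to the centered outputs for several inputs, whose correlation matrix never degenerates (Theorem 4).

### Notations

Let $\xi_n=\mathbf 1_n/\sqrt n$, $P_n=I_n-\xi_n\xi_n^T$ and $t_+=\max\{t,0\}$. For $x\in\mathbb R^n$, let $x_{[m]}$ be its first $m$ coordinates, and put
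$$M(x)=\frac1n\sum_i x_i,\qquad Q(x)=\frac1n\sum_i x_i^2,\qquad S(x)=\sqrt{Q(x)-M(x)^2}.$$
The variable $Z$ is standard normal, with density $\phi$. The distances $d_{TV}$ and $d_C$ are the suprema of differences of probabilities over Borel sets and convex Borel sets, respectively.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the input model, but never on $n$, $m$ or $L$. Throughout, $n$ exceeds a constant of the same kind.

## 2. Preliminaries

### 2.1. Basic Concepts

For $m\le n$, the optimal matrices of [1] form the set
$$\widetilde{\mathcal O}_{m,n}=\{W\in\mathbb R^{m\times n}: WW^T=I_m,\ W\xi_n=\xi_m\}.$$
They are sampled as $W=\xi_m\xi_n^T+EU^T$. Here the columns of $E$ are a fixed orthonormal basis of $\xi_m^\perp$, and $U$ is a uniformly distributed orthonormal $(m-1)$-frame in $\xi_n^\perp$. We study the network
$$y^{(\ell)}=W^{(\ell)}x^{(\ell-1)},\qquad x^{(\ell)}=(y^{(\ell)})_+,\qquad z^{(L)}=Wx^{(L)},$$
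with independent samples $W^{(\ell)}\in\widetilde{\mathcal O}_{n,n}$ and $W\in\widetilde{\mathcal O}_{m,n}$. The theorem of [1] concerns $L=0$. As there, probabilities refer to both the weights and the input.

**Assumption A.** The input is independent of the weights. For some $\mu\in\mathbb R$ and $\sigma>0$, the vector $\Delta=(M(x^{(0)})-\mu,\ Q(x^{(0)})-\mu^2-\sigma^2)$ satisfies $\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2\lesssim1/n$. Moreover, $\sqrt n\Delta$ converges in law to a centered, possibly degenerate, Gaussian vector.

This covers i.i.d. coordinates with a finite fourth moment. It also covers every deterministic input with empirical mean $\mu$ and variance $\sigma^2$. It is assumed throughout, except in Section 5.1.

The *mean-field recursion* starts from $(\mu_0,\sigma_0)=(\mu,\sigma)$ and is given by
$$\mu_{\ell+1}=\mathbb E(\mu_\ell+\sigma_\ell Z)_+,\qquad \sigma_{\ell+1}^2=\operatorname{Var}(\mu_\ell+\sigma_\ell Z)_+ .\tag{1}$$
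The rectification parameter is $\alpha_\ell=\mu_\ell/\sigma_\ell$.

### 2.2. Prior Works

For Gaussian weights and fixed depth, the optimal total variation rate $1/n$ is due to Favaro et al. [2] for one output and to Celli and Peccati [3] for several. Nica and Ortmann [4] obtained the next correction. Celli [5] gave depth-explicit bounds for general independent weights. In critically initialized networks with Gaussian weights, the finite-width corrections are governed by $L/n$ [6].

For Haar orthogonal weights and activations such as tanh, Day, Kahn and Roberts [7] and Guillen and Gerken [8] found that the leading coefficients of the $1/n$ expansion stabilize with depth. Combette, Pustelnik and Venaille [9] studied nontrivial correlations when the width tends to infinity before the depth. Hayou and Yang [10] proved that these two limits commute in scaled residual networks. None of these works covers the initialization of [1], for which we know of no earlier rigorous Gaussian approximation beyond one layer.

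Several tools below are borrowed. The one-layer estimate is an elementary consequence of Diaconis and Freedman [11]. Lemma 2 is a covariance bound of the kind used by Carlen, Carvalho and Loss [12]. The second-order expansion of a Gaussian mixture follows [2–4], and the eigenvalue argument in Theorem 4 is as in [13]. The new ingredients are the depth-uniform estimates of Section 4.

## 3. Methodology

### 3.1. Reduction to Two Statistics

Let $\zeta$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^{n-1}$, and let $\theta$ be uniform on the sphere of radius $\sqrt n$ in $\xi_n^\perp$. Put $e_\ell=P_nx^{(\ell)}/\|P_nx^{(\ell)}\|$, using a fixed unit vector of $\xi_n^\perp$ if the denominator vanishes. Then
$$y^{(\ell+1)}=M(x^{(\ell)})\mathbf 1_n+S(x^{(\ell)})\,\theta^{(\ell+1)},\qquad \theta^{(\ell+1)}:=\sqrt n\,W^{(\ell+1)}e_\ell .\tag{2}$$
By rotation invariance, $\theta^{(\ell+1)}$ has the law of $\theta$. It is independent of the $\sigma$-field $\mathcal F_\ell$ generated by the input and the first $\ell$ matrices.

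**Lemma 1.** *For $m\le n-1$, both $\zeta_{[m]}$ and $\theta_{[m]}$ are within total variation distance $Cm/n$ of $\mathcal N(0,I_m)$.*

*Proof.* We may assume $m\le n/2$. By [11], the first $m\le d-4$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within $2(m+3)/(d-m-3)$ of $\mathcal N(0,I_m)$. Pinsker's inequality gives
$$d_{TV}\big(\mathcal N(0,r^2I_m),\mathcal N(0,I_m)\big)\lesssim\sqrt m\,|r-1|.\tag{3}$$
Taking $d=n-1$ proves the claim for $\zeta$. Finally, $\theta_{[m]}$ has the law of $(I_m-\mathbf 1\mathbf 1^T/n)^{1/2}\zeta_{[m]}$, and this matrix rescales a single direction by $\sqrt{1-m/n}$. ∎

**Lemma 2.** *Let $e,e'\in\xi_n^\perp$ be unit vectors with inner product $\rho$. For square-integrable $g$,*
$$|\operatorname{Cov}(g(\langle\theta,e\rangle),g(\langle\theta,e'\rangle))|\le\Big(|\rho|+\frac1{n-2}\Big)\operatorname{Var}g(\langle\theta,e\rangle).$$
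*In particular, $\operatorname{Var}\big(\frac1n\sum_ig(\theta_i)\big)\le\frac4n\operatorname{Var}g(\theta_1)$.*

*Proof.* Expand $g$ in orthonormal Gegenbauer polynomials, with coefficients $c_k$. By the Funk–Hecke and Laplace formulas [14], the covariance equals
$$\sum_{k\ge1}c_k^2\,\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,t\big)^k,$$
where $t$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$. The expectation equals $\rho$ for $k=1$. For $k\ge2$, its modulus is at most $\rho^2+\mathbb Et^2$. The last claim follows by taking $\rho=-1/(n-1)$. ∎

The coordinate $\theta_1$ has variance one and density
$$f_n(t)=c_n\Big(1-\frac{t^2}{n-1}\Big)_+^{(n-4)/2},\qquad c_n=\frac{1+O(1/n)}{\sqrt{2\pi}}.$$
The inequality $\log(1-x)\le-x$ gives $f_n\lesssim\phi$. Together with Taylor's formula, this yields
$$\Big|\log\frac{f_n(t)}{\phi(t)}\Big|\lesssim\frac{1+t^4}n\quad(|t|\le\tfrac34\sqrt n),\qquad |f_n(t)-\phi(t)|\lesssim\frac{1+t^4}n\phi(t)\quad(t\in\mathbb R).\tag{4}$$

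Define the *spherical recursion* $(\tilde\mu_\ell,\tilde\sigma_\ell)$ by replacing $Z$ with $\theta_1$ in (1). Put $\beta_\ell=\tilde\mu_\ell/\tilde\sigma_\ell$.

### 3.2. A Fixed Number of Layers

Let $X_\ell=(M(x^{(\ell)}),Q(x^{(\ell)}))$ and $\bar X_\ell=(\mu_\ell,\mu_\ell^2+\sigma_\ell^2)$. For $X=(M,Q)$ in $\mathcal D=\{Q>M^2\}$ and $S=\sqrt{Q-M^2}$, define
$$\psi(X,t)=\big((M+St)_+,(M+St)_+^2\big),\qquad T(X)=\mathbb E\psi(X,Z).$$
The map $T:\mathcal D\to\mathcal D$ is smooth, and $T(\bar X_\ell)=\bar X_{\ell+1}$.

**Lemma 3.** *Fix $\ell$ and a closed ball $B\subset\mathcal D$ centered at $\bar X_\ell$. Constants here may depend on both.*

*(i) We have $(\tilde\mu_\ell,\tilde\sigma_\ell)=(\mu_\ell,\sigma_\ell)+O(1/n)$. There is an $\mathcal F_\ell$-measurable $X'_\ell\in B$ with*
$$\mathbb P(X_\ell'\ne X_\ell)+\|\mathbb EX'_\ell-\bar X_\ell\|+\mathbb E\|X'_\ell-\bar X_\ell\|^2\lesssim1/n.$$

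*(ii) The vector $\sqrt n(X_\ell-\bar X_\ell)$ converges in law to a centered Gaussian vector $G_\ell$. Moreover, $G_{\ell+1}\overset d=DT(\bar X_\ell)G_\ell+N_{\ell+1}$, where $N_{\ell+1}$ is a nondegenerate Gaussian vector independent of $G_\ell$.*

*Proof.* Both parts use induction, starting from Assumption A.

(i) By (4), $\mathbb E\psi(X,\theta_1)=T(X)+O(1/n)$ locally uniformly. This gives the first claim.

The vector $Y=\frac1n\sum_i\psi(X'_\ell,\theta_i^{(\ell+1)})$ equals $X_{\ell+1}$ whenever $X'_\ell=X_\ell$. Its conditional variance is $O(1/n)$ by Lemma 2. Taylor's formula for $T$ shows that $Y-\bar X_{\ell+1}$ has mean and second moment $O(1/n)$. Reset $Y$ to $\bar X_{\ell+1}$ outside the prescribed ball. By Chebyshev's inequality, this has probability $O(1/n)$ and changes the mean by $O(1/n)$. The same resetting gives the case $\ell=0$.

(ii) Realize $\theta^{(\ell+1)}_i$ as $(Z_i-\bar Z)/s_Z$, where $\bar Z$ and $s_Z$ are the empirical mean and standard deviation of $n$ fresh standard normals. Then $X_{\ell+1}=\frac1n\sum_i\psi(X^*,Z_i)$, where $X^*$ corresponds to
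$$S^*=S(x^{(\ell)})/s_Z,\qquad M^*=M(x^{(\ell)})-S^*\bar Z.$$
We have $X^*\to\bar X_\ell$ in probability. The functions $\psi(X,\cdot)$ are locally Lipschitz in $X$, with a square-integrable Lipschitz constant. For such a class, the centered empirical averages at $X^*$ and at $\bar X_\ell$ differ by $o_P(n^{-1/2})$ [15, Example 19.7 and Lemma 19.24]. Linearizing $T(X^*)$ gives
$$X_{\ell+1}-\bar X_{\ell+1}=DT(\bar X_\ell)(X_\ell-\bar X_\ell)+\frac1n\sum_i\tilde\psi(Z_i)+o_P(n^{-1/2}).$$
Here $\tilde\psi$ is centered and differs from $\psi(\bar X_\ell,\cdot)$ by polynomials of degree at most two. No nontrivial combination of the two components of $\psi(\bar X_\ell,\cdot)$ is a polynomial. Hence $\tilde\psi(Z)$ has a nonsingular covariance matrix, and the classical central limit theorem completes the induction. ∎

## 4. Theoretical properties

Lemma 3 handles the first few layers. This section controls all the remaining ones, where the rectification parameter is large.

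### 4.1. Structure of the Rectification Map

Write $f_\infty=\phi$, and let $\nu\in\{n,\infty\}$. For $0\le j\le4$, put $I_j^\nu(a)=\int_a^\infty(t-a)^jf_\nu(t)\,dt$. Define
$$p_\nu=I_0^\nu,\quad u_\nu=I^\nu_1,\quad v_\nu=I^\nu_2,\quad s_\nu=2au_\nu,\quad w_\nu=s_\nu+v_\nu .$$
With $r=(-t-a)_+$, we have
$$(a+t)_+=a+t+r,\qquad (a+t)_+^2=(a+t)^2-r^2.\tag{5}$$
Under $f_\nu$, the variable $(a+t)_+$ therefore has mean $a+u_\nu$ and variance $q_\nu=1-w_\nu-u_\nu^2$. Thus $\alpha_{\ell+1}=F_\infty(\alpha_\ell)$ and $\beta_{\ell+1}=F_n(\beta_\ell)$, where
$$F_\nu(a)=\frac{a+u_\nu}{\sqrt{q_\nu}}=:a+h_\nu(a).$$
Call $a$ *moderate* if $\nu=\infty$ or $a\le\sqrt n/2$.

**Lemma 4.** *There is an absolute constant $a_0\ge2$ such that the following hold for $a\ge a_0$.*

*(i) $I^\nu_{j+1}\lesssim I_j^\nu/a$ and $|I_j^n-I_j^\infty|\lesssim a^4I_j^\infty/n$.*

*(ii) $w_\nu\le1/8$, $\ h_\nu\asymp aw_\nu$, and $-1/2\le h_\nu'\le0$.*

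*(iii) For moderate $a$, we have $h_\nu\asymp f_\nu$, $\ -h_\nu'\asymp af_\nu$, and $|h_\nu''|\lesssim a^2f_\nu$.*

*(iv) For $a\le\sqrt n/2$, we have $|\log(h_n/h_\infty)|\lesssim a^4/n$.*

*Proof.* On the positive part of the support, $-f_\nu'(t)/f_\nu(t)\ge t/2$. Hence $I_j^\nu(t)\le e^{-a(t-a)/2}I_j^\nu(a)$ for $t\ge a$. Since $I^\nu_{j+1}(a)=(j+1)\int_a^\infty I_j^\nu$, the first claim of (i) follows.

Also $-f_n'(t)/f_n(t)\le3t$ for $0\le t\le\frac34\sqrt n$. Thus, for moderate $a$,
$$f_\nu(t)\asymp f_\nu(a)\ \text{ if }|t-a|\le1/a,\qquad I_j^\nu(a)\asymp a^{-j-1}f_\nu(a).\tag{6}$$
Integrating (4) proves the rest of (i).

Now omit the subscript $\nu$. Using $u'=-p$ and $q'=2p(a+u)$, we find
$$h=\frac1{\sqrt q}\Big(u+\frac{a(w+u^2)}{1+\sqrt q}\Big),\qquad h'=\frac1{\sqrt q}-1-\frac{p(1+F^2)}{\sqrt q}.\tag{7}$$
By (i), $1-q\lesssim p\lesssim\phi(a)/a$ and $w\asymp au$. For large $a_0$, this gives $h\asymp aw$ and $-h'\asymp a^2p$, which proves (ii). Differentiating again gives $|h''|\lesssim a^2f+ap$, so (iii) follows from (6).

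If $a^4/n$ is small, (iv) follows from (i) and (7). Otherwise it follows from (iii) and (4). ∎

We have $\alpha_1>0$, and $h_\infty$ is continuous and positive on $[0,\infty)$. Hence $\alpha_\ell$ increases to infinity. Fix $k_0\ge1$ with $\alpha_{k_0}\ge4a_0$. By Lemma 3, $\beta_{k_0}\ge3a_0$.

Choose $\chi\in C^2[0,2]$ with $\chi'\ge1/2$ and $\chi(t)=(1-t)^{-1/2}$ for $t\le1/2$. On the triangle $0\le s\le w\le1$, set
$$\Psi_a(s,w)=\Big(a+\frac s{2a}\Big)\,\chi\Big(w+\frac{s^2}{4a^2}\Big).$$
For $a\ge a_0$, with derivatives taken in $(s,w)$,
$$\Psi_a(s_\nu,w_\nu)=F_\nu(a),\qquad\Psi_a-a\asymp aw,\qquad\|\nabla\Psi_a\|+\|\nabla^2\Psi_a\|\lesssim a.\tag{8}$$

### 4.2. An Almost Conserved Quantity

Let $a_j=F_\infty^{\,j}(a)$ for $j\ge1$, and let $g(a)=\log(1+u_\infty(a)/a)$. Define
$$\Gamma(a)=g(a)+\sum_{j\ge1}g(a_j),\qquad K_a(s,w)=\log\Big(1+\frac s{2a^2}\Big)+\Gamma(\Psi_a(s,w))-\Gamma(a).$$
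The quantity $\log\mu_\ell+\Gamma(\alpha_\ell)$ is conserved by (1), and $K_a$ will be its increment in a finite network. The last bound of the next lemma holds even where the spherical and Gaussian tails are very different.

**Lemma 5.** *For all $a\ge a_0$,*
$$\Gamma(a)\lesssim a^{-2},\qquad|\Gamma'(a)|\lesssim a^{-3},\qquad|\Gamma''(a)|\lesssim a^{-2},$$
$$\|\nabla K_a\|\lesssim a^{-2},\qquad\|\nabla^2K_a\|\lesssim1,\qquad|K_a(s_n,w_n)|\lesssim w_n/n.$$

*Proof.* Write $h=h_\infty$ and $b_j=F_\infty^{\,j}(a)$ for $j\ge0$. Direct differentiation and (6) give
$$g\lesssim a^{-3}h,\qquad|g'|\lesssim a^{-3}|h'|,\qquad|g''|\lesssim a^{-2}|h'|.$$
Therefore $\Gamma(a)\lesssim\sum_j(b_{j+1}-b_j)b_j^{-3}\lesssim a^{-2}$.

Let $\pi_j=db_j/da=\prod_{i<j}(1+h'(b_i))$. Telescoping gives $\sum_j|h'(b_j)|\pi_j\le1$. Consequently,
$$|\pi_j'|\le2\pi_j\sum_{i<j}|h''(b_i)|\pi_i\lesssim b_j\pi_j.$$
The $j$th terms of the once and twice differentiated series are thus at most $Cb_j^{-3}|h'(b_j)|\pi_j$ and $Cb_j^{-2}|h'(b_j)|\pi_j$ in modulus. Since $b_j\to\infty$ uniformly in $a$, both series converge uniformly. This proves the bounds on $\Gamma$, and (8) then gives the bounds on the derivatives of $K_a$.

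For the last claim, put $\lambda=w_n/w_\infty$. The function $t\mapsto K_a(ts_\infty,tw_\infty)$ vanishes at $t=0$ and $t=1$, and its second derivative is $O(w_\infty^2)$. Hence
$$|K_a(\lambda s_\infty,w_n)|\lesssim\lambda|1-\lambda|w_\infty^2=w_n|w_\infty-w_n|\lesssim w_n/n.$$
We may assume $w_n>0$. Then
$$|s_n-\lambda s_\infty|=w_n\Big|\frac{v_n}{w_n}-\frac{v_\infty}{w_\infty}\Big|\lesssim\frac{w_n}{a^2}\min\Big\{1,\frac{a^4}n\Big\}\le\frac{a^2w_n}n .$$
Indeed, by Lemma 4(i), both ratios are $O(a^{-2})$, and they agree to relative error $O(a^4/n)$ when $a^4/n$ is small. The gradient bound finishes the proof. ∎

### 4.3. The Deterministic Recursions

**Proposition 1.** *Let $L\ge k_0$.*

*(i) The means $\mu_L$ increase to a limit $\mu_\infty\in(0,\infty)$, and $\log\mu_L+\Gamma(\alpha_L)=\log\mu_\infty$. Moreover, $\alpha_L^2\sim2\log L$.*

*(ii) There is $c_0>0$ such that $\alpha_L^2\le c_0n$ implies*
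$$|\beta_L-\alpha_L|\lesssim\alpha_L^3/n,\qquad\alpha_L/2\le\beta_L\le2\alpha_L\le\sqrt n/4.$$

*(iii) For every such $L\ge k_0$, with no upper restriction,*
$$\beta_L\asymp\min\{\alpha_L,\sqrt n\},\qquad|\Gamma(\beta_L)-\Gamma(\alpha_L)|\lesssim\frac1n,\qquad\Big|\log\frac{\tilde\mu_L}{\mu_L}\Big|\lesssim\frac{\log\beta_L}n .$$

*Proof.* (i) The claims on $\mu_L$ follow from $\log(\mu_{\ell+1}/\mu_\ell)=g(\alpha_\ell)$. Since $h_\infty\asymp\phi$, we have $e^{\alpha_{\ell+1}^2/2}-e^{\alpha_\ell^2/2}\asymp\alpha_\ell$. Thus $L\lesssim e^{\alpha_L^2/2}\lesssim L\alpha_L$, which gives the asymptotics.

(ii) Put $\varepsilon_\ell=C_1\alpha_\ell^3/n$. Choose $C_1$ large, and then $c_0$ so small that $\varepsilon_\ell\le\alpha_\ell/2$ and $2\alpha_\ell\le\sqrt n/4$ for $k_0\le\ell\le L$. Lemma 4(iv) and $-h_\infty'/h_\infty\gtrsim a$ give
$$h_n(\alpha_\ell+\varepsilon_\ell)\le h_\infty(\alpha_\ell)\le h_n(\alpha_\ell-\varepsilon_\ell).$$
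Since $F_n$ is increasing, $|\beta_\ell-\alpha_\ell|\le\varepsilon_\ell$ implies $|\beta_{\ell+1}-\alpha_{\ell+1}|\le\varepsilon_\ell\le\varepsilon_{\ell+1}$. Lemma 3 starts the induction at $k_0$.

(iii) Each step multiplies $\beta_\ell$ by a bounded factor, and $h_n$ vanishes beyond $\sqrt{n-1}$. Hence $\beta_L\lesssim\sqrt n$. If $\alpha_L^2>c_0n$, applying (ii) at the last admissible index gives $\beta_L\gtrsim\sqrt n$. In that case both values of $\Gamma$ are $O(1/n)$. Otherwise use (ii) and the bound on $\Gamma'$.

Finally, $\log\tilde\mu_\ell+\Gamma(\beta_\ell)$ equals $\log\mu_\infty+O(1/n)$ at $\ell=k_0$. Its increments are $O(w_n(\beta_\ell)/n)$ by Lemma 5, and $w_n(\beta_\ell)\asymp\log(\beta_{\ell+1}/\beta_\ell)$. Summing proves the last claim. ∎

### 4.4. Fluctuations Uniform in Depth

We couple the network to a slightly modified Markov chain $(M_\ell,A_\ell)_{\ell\ge k_0}$, and write $S_\ell=M_\ell/A_\ell$. Start it from the values $(M,M/S)$ determined by $X'_{k_0}$ in Lemma 3. The ball is chosen so small that $M_{k_0}\asymp1$ and $a_0\le A_{k_0}\lesssim1$. Given $A_\ell=a$, put
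$$r_i=(-\theta_i^{(\ell+1)}-a)_+,\qquad\hat s_\ell=\frac{2a}n\sum_ir_i,\qquad\hat w_\ell=\hat s_\ell+\frac1n\sum_ir_i^2,$$
$$A_{\ell+1}=\Psi_a(\hat s_\ell,\hat w_\ell),\qquad M_{\ell+1}=M_\ell\Big(1+\frac{\hat s_\ell}{2a^2}\Big).$$
Here $\hat w_\ell\le1$, because $2ar_i+r_i^2\le(\theta_i^{(\ell+1)})^2$. By (2) and (5), this is the exact update of the network whenever $\hat w_\ell\le1/4$. Let $\mathcal E_L$ be the event that $(M_\ell,S_\ell)=(M(x^{(\ell)}),S(x^{(\ell)}))$ for all $k_0\le\ell\le L$.

Two facts will be used repeatedly. First, $(\hat s_\ell,\hat w_\ell)$ has conditional mean $(s_n(A_\ell),w_n(A_\ell))$. Since $a^2I_2^n+I_4^n\lesssim w_n$, Lemma 2 gives
$$\operatorname{Var}(\hat s_\ell\mid\mathcal F_\ell)+\operatorname{Var}(\hat w_\ell\mid\mathcal F_\ell)\lesssim w_n(A_\ell)/n.\tag{9}$$
Second, $A_{\ell+1}/A_\ell-1\asymp\hat w_\ell\le1$. Hence, for each fixed real $\gamma$,
$$\sum_{\ell=k}^{L-1}A_\ell^\gamma\hat w_\ell\lesssim\int_{A_k}^{A_L}t^{\gamma-1}dt.\tag{10}$$
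In expectation, (10) also holds with $w_n(A_\ell)$ in place of $\hat w_\ell$. Thus the accumulated noise is bounded in terms of the growth of $A_\ell$, whatever the number of layers. As for $\beta_\ell$, we have $A_\ell\lesssim\sqrt n$.

Define
$$D_\ell=A_\ell-\beta_\ell,\qquad V_\ell=\log M_\ell+\Gamma(A_\ell)-\log\mu_\infty,\qquad\Lambda_\ell=\log(M_\ell/\mu_\ell).$$
By Lemma 3, $D_{k_0}$ and $V_{k_0}$ have means and second moments $O(1/n)$.

**Proposition 2.** *For all $k_0\le k\le L$, the following hold.*

*(i) $\mathbb ED_L^2\lesssim\beta_L^2/n$ and $\mathbb P(\mathcal E_L^c)\lesssim(\log\beta_L)/n$.*

*(ii) $\mathbb E(V_L-V_k)^2\lesssim\mathbb E[A_k^{-4}]/n+(\log n)^2/n^2$ and $\mathbb EV_L^2+\mathbb E\Lambda_L^2\lesssim1/n$.*

*(iii) If $\beta_L\le\sqrt n/4$, then $|\mathbb ED_L|\lesssim\beta_L^3/n$ and $|\mathbb E\Lambda_L|\lesssim(\log\beta_L)/n$.*

*Proof.* (i) Write
$$D_{\ell+1}=D_\ell-d_\ell+\epsilon_\ell,\qquad d_\ell=h_n(\beta_\ell)-h_n(A_\ell),\qquad\epsilon_\ell=A_{\ell+1}-F_n(A_\ell).$$
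By (8), (9) and Taylor's formula,
$$|\mathbb E[\epsilon_\ell\mid\mathcal F_\ell]|\lesssim A_\ell w_n(A_\ell)/n,\qquad\mathbb E[\epsilon_\ell^2\mid\mathcal F_\ell]\lesssim A_\ell^2w_n(A_\ell)/n.$$
By Lemma 4(ii), $D_\ell d_\ell\ge0$ and $|d_\ell|\le|D_\ell|/2$. Since $|D_\ell|\le A_\ell+\beta_L$ for $\ell\le L$,
$$\mathbb ED_{\ell+1}^2\le\mathbb ED_\ell^2-\mathbb ED_\ell d_\ell+\frac Cn\,\mathbb E\big[(A_\ell+\beta_L)A_\ell w_n(A_\ell)\big].$$
By (10) with $\gamma=1,2$, the last terms sum to at most $C(\beta_L^2+\mathbb ED_L^2)/n$. For large $n$, the term containing $\mathbb ED_L^2$ can be absorbed, giving
$$\mathbb ED_L^2+\sum_{\ell=k_0}^{L-1}\mathbb ED_\ell d_\ell\lesssim\beta_L^2/n.\tag{11}$$
In particular $\mathbb EA_L\lesssim\beta_L$. By (10) and Jensen's inequality,
$$\sum_{\ell=k_0}^{L-1}\mathbb Ew_n(A_\ell)\lesssim\log\beta_L.\tag{12}$$
Since $w_n\le1/8$, (9) gives $\mathbb P(\hat w_\ell>1/4\mid\mathcal F_\ell)\lesssim w_n(A_\ell)/n$. A union bound and Lemma 3 prove the estimate on $\mathcal E_L^c$.

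(ii) We have $V_{\ell+1}-V_\ell=K_{A_\ell}(\hat s_\ell,\hat w_\ell)$. By Lemma 5 and (9), this increment has conditional mean $O(w_n(A_\ell)/n)$ and conditional variance $O(A_\ell^{-4}w_n(A_\ell)/n)$. By (10), the martingale part of $V_L-V_k$ has second moment $O(\mathbb E[A_k^{-4}]/n)$.

For the drift, $\sum\hat w_\ell\lesssim\log n$ surely. The martingale $\sum(\hat w_\ell-w_n(A_\ell))$ has variance $O((\log n)/n)$. Hence $\sum w_n(A_\ell)$ has $L^2$ norm $O(\log n)$, which proves the bounds on $V$.

By Proposition 1,
$$\Lambda_L=V_L-\big(\Gamma(A_L)-\Gamma(\beta_L)\big)+O(1/n).\tag{13}$$
Moreover,
$$|\Gamma(A_L)-\Gamma(\beta_L)|\lesssim\frac{|D_L|}{\beta_L},\qquad|\Gamma(A_L)-\Gamma(\beta_L)-\Gamma'(\beta_L)D_L|\lesssim\frac{D_L^2}{\beta_L^2}.\tag{14}$$
If $A_L\ge\beta_L/2$, these follow from Lemma 5. Otherwise the left sides are bounded and $|D_L|/\beta_L\ge1/2$. Thus $\mathbb E\Lambda_L^2\lesssim1/n$.

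(iii) For $k_0\le\ell\le L$, we claim that
$$|d_\ell+h_n'(\beta_\ell)D_\ell|\lesssim\beta_\ell D_\ell d_\ell .$$
If $|D_\ell|\le1/\beta_\ell$, Lemma 4(iii) and (6) bound the left side by $C\beta_\ell^2f_n(\beta_\ell)D_\ell^2$. They also give $|d_\ell|\gtrsim\beta_\ell f_n(\beta_\ell)|D_\ell|$. If $|D_\ell|>1/\beta_\ell$, monotonicity of $h_n$ gives $|d_\ell|\gtrsim f_n(\beta_\ell)$, while the left side is at most $|d_\ell|+C\beta_\ell f_n(\beta_\ell)|D_\ell|$. The claim follows in both cases.

Since $0\le1+h_n'\le1$, we obtain
$$|\mathbb ED_{\ell+1}|\le|\mathbb ED_\ell|+C\beta_L\,\mathbb ED_\ell d_\ell+\frac Cn\,\mathbb E[A_\ell w_n(A_\ell)].$$
Summing with (10) and (11) gives $|\mathbb ED_L|\lesssim\beta_L^3/n$. The drift bound and (12) give $|\mathbb EV_L|\lesssim(\log\beta_L)/n$. Now take expectations in (13), using (14) and $|\Gamma'(\beta_L)|\lesssim\beta_L^{-3}$. ∎

## 5. Statistical properties

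### 5.1. Linear Transform Behavior

**Lemma 6.** *Let $x$ be independent of $W\in\widetilde{\mathcal O}_{m,n}$. For $b\in\mathbb R$ and $s,\tau>0$,*
$$\begin{aligned}&d_C\Big(Wx,\ \mathcal N\big(b\sqrt{n/m}\,\mathbf 1_m,\ s^2P_m+\tau^2\xi_m\xi_m^T\big)\Big)\\&\quad\lesssim\frac mn+\mathbb E\min\Big\{1,\sqrt m\,\Big|\frac{S(x)}s-1\Big|\Big\}+d_C\big(\sqrt n(M(x)-b),\mathcal N(0,\tau^2)\big).\end{aligned}$$

*Proof.* By rotation invariance, $Wx\overset d=\sqrt nM(x)\xi_m+S(x)E\zeta_{[m-1]}$, with $\zeta$ independent of $x$. Replace $\zeta_{[m-1]}$ by a standard Gaussian vector using Lemma 1. Then replace $S(x)$ by $s$, using (3) conditionally on $x$. The two summands are now independent, and a convex set meets every line parallel to $\xi_m$ in an interval. ∎

**Theorem 1.** *Let $x$ have independent coordinates with mean $\mu$ and variance $\sigma^2$, and be independent of $W$. Put $\gamma_p=\max_j\mathbb E|(x_j-\mu)/\sigma|^p$. Then, with an absolute constant,*
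$$d_C\Big(\frac{Wx-\mu\sqrt{n/m}\,\mathbf 1_m}\sigma,\ \mathcal N(0,I_m)\Big)\lesssim\min\Big\{\frac{\gamma_3}{\sqrt n}+\frac{\gamma_3^{2/3}\sqrt m}{n^{1/3}},\ \sqrt{\frac{\gamma_4m}n}\Big\}.$$
*For i.i.d. coordinates with a fixed law and finite $\gamma_4\ne3$, this distance tends to zero if and only if $m=o(n)$.*

*Proof.* We may take $\mu=0$ and $\sigma=1$. The Berry–Esseen theorem bounds the last term of Lemma 6 by $C\gamma_3/\sqrt n$, and $\gamma_3\le\sqrt{\gamma_4}$. Also $\mathbb E|S(x)-1|\le\mathbb E|Q(x)-1|+1/n$.

Clearly $\mathbb E|Q(x)-1|\le\sqrt{\gamma_4/n}$. For independent centered variables, $\mathbb E|\sum Y_j|^{3/2}\le2\sum\mathbb E|Y_j|^{3/2}$ [16]. Hence also $\mathbb E|Q(x)-1|\lesssim\gamma_3^{2/3}n^{-1/3}$, which proves the bound.

Suppose $m/n\to t\in(0,1]$ along a subsequence. We have $\|P_mWx\|^2\overset d=S(x)^2\|\zeta_{[m-1]}\|^2$, with independent factors. Write $\zeta$ as a normalized Gaussian vector. The delta method gives
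$$\frac{\|P_mWx\|^2-m}{\sqrt m}\xrightarrow d\mathcal N\big(0,\ 2(1-t)+t(\gamma_4-1)\big).$$
For a standard Gaussian vector, the limiting variance is $2$. The convex sets $\{\|P_mz\|\le r\}$ therefore separate the two laws when $\gamma_4\ne3$. ∎

### 5.2. Propagation in ReLU Networks

Let $\tau_L^2$ be the variance of the first coordinate of $G_L$ in Lemma 3. It is positive for $L\ge1$, and $\tau_0=\sigma$ for i.i.d. inputs.

**Theorem 2.** *Under Assumption A, $\tau_L$ converges to some $\tau_\infty\in(0,\infty)$. If $m=o(n)$, then*
$$\sup_{L\ge1}\ d_C\Big(z^{(L)},\ \mathcal N\big(\mu_L\sqrt{n/m}\,\mathbf 1_m,\ \tilde\sigma_L^2P_m+\tau_L^2\xi_m\xi_m^T\big)\Big)\longrightarrow0\qquad(n\to\infty).$$
*The value $L=0$ may be included if $\tau_0>0$. Along sequences with $\sqrt m\log(L+2)=o(n)$, one may replace $\tilde\sigma_L$ by $\sigma_L$.*

*Proof.* We have $S_L/\tilde\sigma_L=(M_L/\tilde\mu_L)(\beta_L/A_L)$. Propositions 1 and 2, together with Lemma 3 for $L<k_0$, give
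$$S(x^{(L)})/\tilde\sigma_L=1+O_P(n^{-1/2})\quad\text{uniformly in }L.\tag{15}$$
By Lemma 6, it remains to show that $\tau_L$ has a positive limit and that
$$\sup_{L\ge1}d_C\big(\sqrt n(M(x^{(L)})-\mu_L),\ \mathcal N(0,\tau_L^2)\big)\to0.\tag{16}$$

Let $\mathcal V(X)=\log M+\Gamma(M/S)$. For $k\ge k_0$, we have $\mathcal V\circ T=\mathcal V$ near $\bar X_k$. The gradient of $\mathcal V$ never vanishes, because multiplying $(M,S)$ by $t$ adds $\log t$ to $\mathcal V$. By Lemma 3(ii), for fixed $k$,
$$\sqrt nV_k\xrightarrow d\mathcal N(0,\omega_k^2),\qquad\omega_{k+1}^2=\omega_k^2+\operatorname{Var}\langle\nabla\mathcal V(\bar X_{k+1}),N_{k+1}\rangle>\omega_k^2 .$$
The $\omega_k$ are bounded, by Proposition 2(ii) and Fatou's lemma. Thus they increase to some $\omega_\infty\in(0,\infty)$.

The joint Gaussian limits of $\sqrt nV_k$ and $\sqrt n\Lambda_k$ differ by $\Gamma'(\alpha_k)$ times the limit of $\sqrt nD_k$. That limit has standard deviation $O(\alpha_k)$ by Proposition 2(i). Hence $|\tau_k/\mu_k-\omega_k|\lesssim\alpha_k^{-2}$, and $\tau_k\to\tau_\infty:=\mu_\infty\omega_\infty$.

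By passing to subsequences, it suffices to check (16) for fixed $L$ and for $L=L_n\to\infty$. The first case is Lemma 3. In the second, $\beta_L\to\infty$, and $A_L\ge\beta_L/2$ with probability tending to one. By (13) and Lemma 5,
$$\sqrt n(\Lambda_L-V_L)=O_P(\beta_L^{-2})+o(1)=o_P(1).$$
For each fixed $k$, Proposition 2(ii) gives $\limsup_nn\,\mathbb E(V_L-V_k)^2\lesssim\alpha_k^{-4}$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\sqrt n\Lambda_L\xrightarrow d\mathcal N(0,\omega_\infty^2)$. Since $M(x^{(L)})=\mu_Le^{\Lambda_L}$ on $\mathcal E_L$, this proves (16).

Finally, if $\log(L+2)=o(n)$, Proposition 1 and Lemma 3 give $\tilde\sigma_L/\sigma_L=1+O(\log(L+2)/n)$. The last assertion follows from (3). ∎

For hidden neurons, the error of the mean-field description can be determined up to constants.

**Theorem 3.** *Under Assumption A, for all $L\ge0$ and $1\le m\le n$,*
$$d_{TV}\Big(y^{(L+1)}_{[m]},\ \mathcal N(\mu_L\mathbf 1_m,\sigma_L^2I_m)\Big)\le C\,\frac{m\log(L+2)}n .$$
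*Conversely, there are $c>0$, $L_0$ and $n_0$ such that, for $L\ge L_0$, $n\ge n_0$, $2\le m\le n$ and every product measure $\Pi$ on $\mathbb R^m$,*
$$d_{TV}\big(y^{(L+1)}_{[m]},\Pi\big)\ge c\min\Big\{1,\frac{m\log L}n\Big\}.$$

*Proof.* **Upper bound.** We may assume $m\le n/2$. First let $L\ge k_0$, and write $\alpha=\alpha_L$. Since $\alpha^2\asymp\log(L+2)$, we may also assume $\alpha^2\le c_0n$.

By (2), Lemma 1 and Proposition 2(i), the law of $y^{(L+1)}_{[m]}$ is within $C(m+\log\alpha)/n$ of the mixture of the laws $\mathcal N(M_L\mathbf 1,S_L^2I)$. Put
$$\eta=\big(\alpha\Lambda_L,\ A_L/\alpha-1\big).$$
After subtracting $\mu_L\mathbf 1$ and dividing by $\sigma_L$, this mixture has density $\mathbb E\varrho_\eta$. Here $\varrho_\eta$ is the density of $m$ independent normals with mean $\alpha(e^{\eta_1/\alpha}-1)$ and standard deviation $e^{\eta_1/\alpha}/(1+\eta_2)$.

On $\|\eta\|\le1/2$, both parameters have first and second derivatives bounded uniformly in $\alpha$, and the standard deviation is bounded below. The score is a sum of $m$ independent centered terms. Therefore $\|\nabla_\eta\varrho_\eta\|_{L^1}\lesssim\sqrt m$ and $\|\nabla^2_\eta\varrho_\eta\|_{L^1}\lesssim m$, so
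$$\|\varrho_\eta-\varrho_0-\langle\eta,\nabla_\eta\varrho_0\rangle\|_{L^1}\lesssim m\|\eta\|^2 .$$
This also holds for $\|\eta\|>1/2$, since the left side is at most $2+C\sqrt m\|\eta\|$. Taking expectations,
$$\|\mathbb E\varrho_\eta-\varrho_0\|_{L^1}\lesssim\sqrt m\,\|\mathbb E\eta\|+m\,\mathbb E\|\eta\|^2.$$
Propositions 1(ii) and 2 give
$$\|\mathbb E\eta\|\lesssim\frac{\alpha\log\alpha+\alpha^2}n\lesssim\frac{\alpha^2}n,\qquad\mathbb E\|\eta\|^2\lesssim\frac{\alpha^2}n+\frac1n+\frac{\alpha^4}{n^2}\lesssim\frac{\alpha^2}n .$$
This proves the bound. For $L<k_0$, use the same argument with the parameter $\eta=X'_L-\bar X_L$ from Lemma 3.

**Lower bound.** Take $L_0\ge k_0$, and let $k=\min\{\lfloor m/2\rfloor,\lceil n/\beta_L^2\rceil\}$. Then $k\le n/4$. By Proposition 1,
$$\delta:=k\beta_L^2/n\asymp\min\{1,m\log L/n\}.$$
Choose two disjoint blocks of $k$ coordinates among the first $m$. Let $J_i$ indicate that the average of $y^{(L+1)}$ over block $i$ exceeds $\mu_L$.

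The projections of the two block indicator vectors onto $\xi_n^\perp$ have cosine $-k/(n-k)$. By (2) and Lemma 2,
$$|\operatorname{Cov}(J_1,J_2\mid\mathcal F_L)|\lesssim k/n.$$
A block average of $\theta$ has the law of $\kappa\theta_1$, where $\kappa^2=\frac{n-k}{k(n-1)}\le\frac1k$. Hence both $J_i$ have conditional mean
$$\pi=\mathbb P\big(M(x^{(L)})+\kappa S(x^{(L)})\theta_1>\mu_L\mid\mathcal F_L\big).$$
By (15) and (16), for $n\ge n_0$ and all $L\ge L_0$, each of the two events
$$\big\{\pm\sqrt n(M(x^{(L)})-\mu_L)\ge\tau_L,\ \ 0<S(x^{(L)})\le2\tilde\sigma_L\big\}$$
has probability at least $1/10$.

We have $\tau_L\gtrsim1$, $\tilde\sigma_L\asymp1/\beta_L$, and $f_n\gtrsim1$ on $[-1,1]$. Thus $\pm(\pi-\frac12)\gtrsim\sqrt\delta$ on these events, and $\operatorname{Var}\pi\gtrsim\delta$. Consequently,
$$\operatorname{Cov}(J_1,J_2)\ge c\delta-C\delta/\beta_L^2\gtrsim\delta$$
once $L_0$ and $n_0$ are large. Under $\Pi$, this covariance is zero. The covariance of two indicators changes by at most three times the total variation distance, which proves the claim. ∎

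The lower bound cannot hold at every depth. For i.i.d. Gaussian inputs, $y^{(1)}$ has exactly independent coordinates.

### 5.3. Implications for Signal Propagation

**Range of the mean-field description.** For $m\ge2$ and $L\ge L_0$, Theorem 3 shows that $m$ neurons are asymptotically independent Gaussians if and only if $m\log L=o(n)$. For fixed $m$, the description therefore fails only at depths exponential in the width.

**Variance reduction.** Proposition 1 gives
$$\sigma_L^2\sim\frac{\mu_\infty^2}{2\log L},\qquad\tilde\sigma_L^2\asymp\frac1{\min\{\log(L+2),n\}}.$$
By (15), $\tilde\sigma_L^2$ describes the empirical variance at every depth. The cumulative decay discussed in [1, Section 5.3] is therefore not prevented, but it is only logarithmic. Since $\tau_\infty>0$, the isotropic covariance of [1, Theorem 4] does not persist for the output of a deep network.

**Several inputs.** Consider a fixed number $r$ of inputs, jointly independent of the weights. Suppose each satisfies Assumption A, with parameters marked by a superscript $i$. Let $\hat R_\ell=(\langle e_\ell^i,e_\ell^j\rangle)_{i,j}$ be the empirical correlation matrix of their activations, and assume that $\hat R_0$ converges in probability to a deterministic $R_0$. Define $R_{\ell+1}$ as the correlation matrix of $((\mu_\ell^i+\sigma_\ell^iZ_i)_+)_i$, where $(Z_i)\sim\mathcal N(0,R_\ell)$.

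**Theorem 4.** *We have $\sup_L\|\hat R_L-R_L\|\to0$ in probability. The matrices $R_L$ converge to a limit $R_\infty$ with $\lambda_{\min}(R_\infty)\ge\lambda_{\min}(R_0)$. For fixed $m$ and any $L=L_n\to\infty$,*
$$\big(P_mz^{(L),i}/\tilde\sigma_L^i\big)_{i\le r}\xrightarrow d\mathcal N(0,R_\infty\otimes P_m).$$

*Proof.* Let $\mathcal F_\ell$ now include all the inputs, and let $G$ be a fresh $n\times r$ standard Gaussian matrix. Given $\mathcal F_\ell$, the matrix with columns $\theta^{(\ell+1),i}$ has the law of
$$P_nG\,(G^TP_nG/n)^{-1/2}\hat R_\ell^{1/2}.$$
If $\hat R_\ell\to R_\ell$ in probability, this matrix differs from $GR_\ell^{1/2}$ by $o_P(\sqrt n)$ in Frobenius norm. Since ReLU is Lipschitz, the law of large numbers and induction give $\hat R_\ell\to R_\ell$ for every fixed $\ell$.

Next fix two inputs, and mark the second by a prime. Let $\rho_\ell$ be their empirical correlation. For $\ell\ge k_0$, put
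$$e=W^{(\ell+1)}e_\ell,\qquad\delta_\ell=\mathbf 1_{\mathcal E_\ell}(e_{\ell+1}-e).$$
On $\mathcal E_\ell$, the vector $e_{\ell+1}$ is the normalization of $e+P_n(r_i)_i/\sqrt n$, with $r_i$ as in Section 4.4. Hence $\|\delta_\ell\|^2\le\frac4n\sum_ir_i^2$. Since $v_n\lesssim a^{-2}w_n$, (10) gives
$$\sum_{\ell\ge k}\mathbb E\|\delta_\ell\|^2\lesssim\mathbb E[A_k^{-2}].$$
Also $\langle\delta_\ell,e\rangle=-\|\delta_\ell\|^2/2$. Thus, on $\mathcal E_\ell\cap\mathcal E_\ell'$,
$$\rho_{\ell+1}-\rho_\ell=\langle\delta_\ell,e'-\rho_\ell e\rangle+\langle\delta_\ell',e-\rho_\ell e'\rangle+O(\|\delta_\ell\|^2+\|\delta_\ell'\|^2).$$
Given $\mathcal F_\ell$ and $e$, the vector $\delta_\ell$ is fixed, while $e'-\rho_\ell e$ is symmetric and has norm at most one. The first term is therefore a martingale difference, and so is the second.

By Proposition 2(i), all the events $\mathcal E_\ell,\mathcal E'_\ell$ hold simultaneously with probability $1-O((\log n)/n)$. Doob's and Markov's inequalities give
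$$\limsup_n\mathbb P\Big(\sup_{L\ge k}|\rho_L-\rho_k|>\varepsilon\Big)\lesssim\frac1{\varepsilon\min\{\alpha_k,\alpha_k'\}}.$$
Together with convergence at fixed depth, this shows that $(R_L)$ is Cauchy and that $\hat R_L-R_L\to0$ uniformly in probability.

Hermite expansion gives $R_{\ell+1}=\sum_{j\ge1}H_jR_\ell^{\circ j}H_j$. Here $\circ j$ denotes the entrywise power, and the diagonal matrices $H_j$ of normalized Hermite coefficients satisfy $\sum_jH_j^2=I$. The Schur product theorem gives $R_\ell^{\circ j}\succeq\lambda_{\min}(R_\ell)I$. Hence $\lambda_{\min}(R_\ell)$ is nondecreasing.

Finally, $P_mz^{(L),i}=S(x^{(L),i})\sqrt n\,EU^Te_L^i$. A fixed block of a Haar orthogonal matrix, multiplied by $\sqrt n$, converges in law to independent standard normals. The last claim now follows from rotation invariance, (15) and $\hat R_L\to R_\infty$. ∎

## 6. Conclusion

The one-layer central limit theorem of Lee, Kim and Choi extends to ReLU networks of arbitrary depth with $o(n)$ outputs. For $m\ge2$ neurons of a deep hidden layer, the mean-field description has error of exact order $\min\{1,m\log L/n\}$. The proofs bound the accumulated noise by the growth of the rectification parameter and control the mean through an almost conserved quantity.

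These results concern forward propagation at initialization with constant hidden width, and they are averaged over the weights. Varying widths, gradients and training are not treated here.

## References

[1] H. Lee, T. Kim, H. Choi, Optimized weight initialization on the Stiefel manifold for deep ReLU neural networks, arXiv:2509.00362.

[2] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati, Quantitative CLTs in deep neural networks, arXiv:2307.06092.

[3] L. Celli, G. Peccati, Entropic bounds for conditionally Gaussian vectors and applications to neural networks, preprint, 2025.

[4] M. Nica, J. Ortmann, Para-Gaussian approximations of random deep neural networks, arXiv:2610.37388.

[5] L. Celli, Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters, arXiv:2601.21539.

[6] B. Hanin, Random fully connected neural networks as perturbatively solvable hierarchies, J. Mach. Learn. Res. 25 (2024).

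[7] H. Day, Y. Kahn, D. A. Roberts, Feature learning and generalization in deep networks with orthogonal weights, arXiv:2310.07765.

[8] M. Guillen, J. E. Gerken, Criticality and saturation in orthogonal neural networks, arXiv:2605.06563.

[9] A. Combette, N. Pustelnik, A. Venaille, Correlation flow governs learning at criticality, arXiv:2608.08350.

[10] S. Hayou, G. Yang, Width and depth limits commute in residual networks, arXiv:2302.00453.

[11] P. Diaconis, D. Freedman, A dozen de Finetti-style results in search of a theory, Ann. Inst. H. Poincaré Probab. Statist. 23 (1987) 397–423.

[12] E. Carlen, M. C. Carvalho, M. Loss, Determination of the spectral gap for Kac's master equation and related stochastic evolution, Acta Math. 191 (2003) 1–54.

[13] N. Agarwal, P. Awasthi, S. Kale, A deep conditioning treatment of neural networks, Algorithmic Learning Theory, 2021.

[14] C. Müller, Spherical Harmonics, Lecture Notes in Mathematics 17, Springer, 1966.

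[15] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[16] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.
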